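# The sharp constant π/e for the real zeros of gap power series, with an application to chattering boundary controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the real zeros of a power series with given exponents $\alpha_1<\alpha_2<\dots$ can approach one. If the series is nonzero and its real coefficients grow subexponentially, every increasing sequence of zeros $z_k\in(0,1)$ is shown to satisfy $\liminf\,(1-z_k)(\alpha_{k+1}-\alpha_k)\le\pi/e$. The constant is optimal. For a class of regularly growing exponents, every increasing sequence whose corresponding upper limit is below $\pi/e$ is the exact set of sign changes of a series with exponentially decaying coefficients. For Neumann boundary control of the heat equation, we deduce a bound on the switching points of a chattering optimal control in terms of the spectrum of its terminal residual, with optimal constant $1/(\pi e)$.

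## 1. Introduction

Given $T>0$ and $y_d\in L^2(0,1)$, consider the problem

$$
\begin{aligned}
\text{Minimize }\ &\tfrac12\|y(T,\cdot)-y_d\|_{L^2(0,1)}^2\\
\text{s.t. }\ &\partial_ty=\partial_x^2y\ \text{ in }(0,T)\times(0,1),\qquad y(0,\cdot)=0,\\
&\partial_xy(\cdot,0)=0,\qquad \partial_xy(\cdot,1)=u,\qquad |u|\le1 .
\end{aligned}\tag{P}
$$

An optimal control is *chattering* if the optimal value is positive and the control switches infinitely often between $-1$ and $1$. Christof [4] proved that such controls exist. The switching function of (P) is a series

$$P(z)=\sum_{m=1}^\infty\beta_mz^{\alpha_m}\tag{1}$$

in $z=e^{-\pi^2(T-t)}$, whose exponents are the squared frequencies of the residual $y(T,\cdot)-y_d$. The core of [4] is its Theorem 3.3: for arbitrary integers $\alpha_m\ge m$, there are coefficients, $q$-summable for all $q>1$, for which $P$ changes sign infinitely often on $(0,1)$. These coefficients are not summable, and the sign changes cannot be prescribed. In the numerical experiment of [4], they approach one very quickly.

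We ask how much any other construction could slow this approach down. Let the exponents be strictly increasing, with gaps $\delta_m:=\alpha_{m+1}-\alpha_m$. Theorem 3.5 shows that, if $P\not\equiv0$ and $\limsup|\beta_m|^{1/m}\le1$, then every increasing sequence of zeros $z_k\in(0,1)$ satisfies

$$\liminf_{k\to\infty}\,(1-z_k)\,\delta_k\le\frac\pi e.\tag{2}$$

Theorem 4.3 is a converse for exponents with

$$\omega_m:=\alpha_m/\delta_m\to\infty\qquad\text{and}\qquad\omega_{m+1}-\omega_m\to0.\tag{G}$$

For these, every increasing sequence in $(0,1)$ with $\limsup(1-z_k)\delta_k<\pi/e$ is the exact set of sign changes of a series with exponentially decaying coefficients. The consequences for (P) are stated in Theorem 5.1.

Several classical results restrict the zeros of (1). Descartes' rule bounds their number for finite sums but does not locate them. For square-summable coefficients one has the Blaschke condition $\sum(1-z_k)<\infty$, which ignores the gaps. Hirschman and Jenkins [5] limit the decay of a gap series at the boundary, and Borwein, Erdélyi, and Kós [2] count real zeros of polynomials with bounded coefficients. A threshold of a similar form to ours was found for Fourier uniqueness pairs by Kulikov, Nazarov, and Sodin [9]. We are not aware of an earlier sharp bound of type (2). For (P), the prescription of finitely many switching points is due to Tröltzsch [13].

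The difficulty in (2) is that the exponents may be irregular, so that asymptotic methods do not apply. We proceed as follows.

i) We reduce (2) to an inequality between two determinants $\det[e^{-\lambda_js_k}]$.

ii) We write one determinant as an integral and apply Jensen's inequality with a probability density adapted to equidistant exponents.

iii) We use correlation inequalities to show that irregular exponents cause no further loss.

iv) For the converse, we construct a nearly extremal series by the saddle point method and then move its zeros to the prescribed positions.

The density in step ii) comes from Boutillier's bead model [3]. The number $\ln(\pi/e)$ is the surface tension of that model at unit density and symmetric tilt; see Johnston and Prochno [6] and the earlier work of Sun and Gordenko discussed there.

Condition (G) forces superpolynomial and subexponential growth. We do not determine the best constant for individual sequences outside this class, and it can be smaller. For $\alpha_m=m^2$ and square-summable coefficients, for instance, the Blaschke condition makes the left side of (2) zero. We also leave the borderline case $(1-z_k)\delta_k\to\pi/e$ open.

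Section 2 fixes the notation and recalls three tools. Section 3 proves (2), Section 4 proves the converse, and Section 5 returns to (P).

## 2. Basic notation

All coefficients $\beta_m$ are real, and $C$ is a constant that may change from line to line. Vectors are ordered componentwise, with maximum $\vee$ and minimum $\wedge$, and $\mathbf 1:=(1,\dots,1)$. For $\lambda,s\in\mathbb R^N$, we set

$$\Delta(\lambda):=\prod_{i<j}(\lambda_j-\lambda_i),\qquad D(\lambda;s):=\det\big[e^{-\lambda_js_k}\big]_{j,k=1}^N.$$

*Prékopa's theorem* [11]. Integrating a log-concave function over some of its variables yields a log-concave function.

*The Holley–Preston inequality* [12, 7]. Let $f_1,f_2$ be probability densities on $\mathbb R^n$ with $f_1(x\vee y)f_2(x\wedge y)\ge f_1(x)f_2(y)$ for all $x,y$. Then $\int gf_1\ge\int gf_2$ for all bounded, measurable, nondecreasing $g$.

*Hoeffding's identity.* Let $Y,Y'$ be random variables in $(0,1)$ with the same distribution function $F$. Let $g\in C^2((0,1)^2)$ satisfy $\partial_1\partial_2g\ge0$, and let $g(Y,Y)$, $g(Y,Y')$, $g(Y,\frac12)$, and $g(\frac12,Y)$ be integrable. Then

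$$\mathbb E\,g(Y,Y)-\mathbb E\,g(Y,Y')=\iint\big[F(t\wedge t')-\mathbb P(Y\le t,\,Y'\le t')\big]\,\partial_1\partial_2g\ dt\,dt'.\tag{3}$$

This follows by applying Fubini's theorem to $\int_{1/2}^{Y}\int_{1/2}^{Y'}\partial_1\partial_2g$. Double integrals without limits are taken over $(0,1)^2$. We use (3) only for bounded densities and for $g$ with at most logarithmic singularities.

## 3. A bound for the zeros of gap series

We first collect properties of $D$, for which we claim no novelty. The use of Prékopa's theorem on interlacing patterns appears in [6], and point iii) is the monotonicity of ratios of generalized Vandermonde determinants due to Khare and Tao [8].

**Lemma 3.1 (Properties of the determinant).** *Let $\lambda,\mu\in\mathbb R^N$ have strictly increasing entries and let $s_1>\dots>s_N>0$.*

i) *$D(\lambda;s)$ is positive, and $\ln D(\lambda;s)$ is concave in $\lambda$.*

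ii) *$D(\cdot\,;s)/\Delta$ extends to a smooth function $Q>0$ on $\mathbb R^N$ with $\partial_i\partial_j\ln Q\le0$ for $i\ne j$.*

iii) *If $\lambda\le\mu$, then $D(\lambda;s)/D(\mu;s)$ is nondecreasing in $s$.*

iv) *$D(\lambda;s)=s_1\cdots s_N\int D(x;s)\,dx$, where $x$ ranges over $(\lambda_1,\lambda_2)\times\dots\times(\lambda_N,\infty)$.*

*Proof.* Subtracting row $j+1$ from row $j$, for $j=1,\dots,N-1$, and writing the entries as integrals gives iv). For the other claims, we may assume $N\ge2$.

For $a_1<\dots<a_N$, let $\mathrm{GT}(a)$ be the polytope of arrays $(y_{n,j})_{1\le j\le n<N}$ with $y_{n+1,j}\le y_{n,j}\le y_{n+1,j+1}$, where $y_{N,j}:=a_j$. Put $S_n:=\sum_jy_{n,j}$ and $S_0:=0$. Then, for all $b\in\mathbb R^N$,

$$\det[e^{a_jb_k}]=\Delta(b)\,I(a,b),\qquad I(a,b):=\int_{\mathrm{GT}(a)}\exp\Big(\sum_{n=1}^Nb_n(S_n-S_{n-1})\Big)dy.$$

This follows by induction if one divides row $j$ by $e^{a_jb_N}$ and subtracts consecutive rows as before. In particular, $I(a,\cdot)$ is smooth, positive, and symmetric, and

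$$D(\lambda;s)=\Delta(-s)\,I(\lambda,-s)=\Delta(\lambda)\,I(-s,\lambda).$$

The first formula and Prékopa's theorem give i).

Let $\langle\cdot\rangle$ be the expectation for the normalized integrand of $I(a,b)$. If $a\ge a'$, $y\in\mathrm{GT}(a)$, and $y'\in\mathrm{GT}(a')$, then $y\vee y'\in\mathrm{GT}(a)$ and $y\wedge y'\in\mathrm{GT}(a')$. The exponent is affine in $y$, and $b_1$ enters only through $b_1y_{1,1}$. By the Holley–Preston inequality, $\langle S_n\rangle$ is therefore nondecreasing in $a$ and in $b_1$.

It follows that $\partial_{b_N}\ln I=S_N-\langle S_{N-1}\rangle$ is nonincreasing in $b_1$, and that $\partial_{b_1}\ln I=\langle S_1\rangle$ is nondecreasing in $a$. By the symmetry in $b$, these facts give ii) and iii). ∎

To define the density for Jensen's inequality, let

$$\varphi(\theta):=\frac{\theta/2}{\sin(\theta/2)},\qquad\rho(x):=\frac1{2\pi}\int_{-\pi}^\pi\varphi(\theta)e^{\mathrm i\theta(x-1/2)}d\theta,\qquad F(t):=\int_0^t\rho.$$

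Then $\rho(x)=\rho(1-x)$, and $0<\rho\le\pi/2$ on $[0,1]$. For $n\ge1$ and $t,t'\in[0,1]$, we further set

$$\gamma_n(t):=\frac{\sin\pi t}\pi\int_0^1\frac{x^{n+t-1}}{1+x}\,dx,\qquad K_\infty(t,t'):=F(t\wedge t')\big(1-F(t\vee t')\big),$$

$$K_n(t,t'):=K_\infty(t,t')-\gamma_n(1-t)\gamma_n(t'),\qquad L:=\sum_{n=1}^\infty\iint\frac{K_n(t,t')}{(n+t'-t)^2}\,dt\,dt'.$$

**Lemma 3.2 (The trial density).** *For every $N$, the function $q(t):=\det[\rho(i-j+t_i)]_{i,j=1}^N$ is a probability density on $(0,1)^N$. If $X$ has density $q$, the following holds.*

i) *Each $X_j$ has density $\rho$, and for $i<j$,*
$$\mathbb P(X_i\le t,\,X_j\le t')=F(t\wedge t')-K_{j-i}(t,t').$$
*Moreover, $0\le K_n\le K_{n+1}\le\frac\pi2(1-t)$.*

ii) *For $i<j$ and $\sigma>0$, the function $r\mapsto\mathbb E[e^{\sigma(X_i-r)}\mid X_j=r]$ is nonincreasing.*

iii) *$\int q\ln q+NL\le N\ln(\pi/e)$. In particular, $L\le\ln(\pi/e)<1/5$.*

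*Proof.* We obtain $q$ as a limit of periodic models. For $M>N$, put $\theta_k:=\pi(2k-M-1)/M$ and

$$\rho^M(x):=\frac1M\sum_{k=1}^M\varphi(\theta_k)e^{\mathrm i\theta_k(x-1/2)},\qquad q^M(t):=\det[\rho^M(i-j+t_i)]_{i,j=1}^M.$$

With $V(t):=[e^{\mathrm i\theta_k(j+t_j)}]_{j,k}$, the last matrix equals $V(t)\operatorname{diag}(\varphi(\theta_k))V(\frac12\mathbf 1)^{-1}$, because $M^{-1/2}V(\frac12\mathbf 1)$ is unitary. Vandermonde's formula gives, on $(0,1)^M$,

$$q^M(t)=\prod_k\varphi(\theta_k)\ \prod_{i<j}\frac{\sin\big(\pi(j-i+t_j-t_i)/M\big)}{\sin\big(\pi(j-i)/M\big)}>0.\tag{4}$$

The integral $\int_0^1\rho^M(n+t)\,dt$ equals one for $n=0$ and zero for $0<|n|<M$. Integration over $t_i$ thus turns row $i$ into the $i$-th unit vector. Hence $q^M$ is a probability density whose marginals are its principal minors. Its marginals on $N$ consecutive coordinates all coincide and converge uniformly to $q$ as $M\to\infty$. So $q$ is a probability density, and its marginals are also its principal minors.

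To prove i), consider

$$F_n(t):=\int_0^t\rho(n+r)\,dr=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm in\theta}\,\frac{e^{\mathrm i\theta t}-1}{e^{\mathrm i\theta}-1}\,d\theta.$$

For $n\ge1$, we have $F_{n+1}(t)-F_n(t)=(-1)^n\sin(\pi t)/(\pi(n+t))$, and $F_n(t)\to0$ as $n\to\infty$. Thus $F_n=(-1)^{n+1}\gamma_n$. The symmetry of $\rho$ gives $F_{-n}(t)=-F_n(1-t)$. The distribution function of $(X_i,X_{i+n})$ is therefore

$$F(t)F(t')-F_{-n}(t)F_n(t')=F(t)F(t')+\gamma_n(1-t)\gamma_n(t'),$$

as claimed. It cannot exceed $F(t\wedge t')$, so $K_n\ge0$. The other bounds follow from $\gamma_n\ge\gamma_{n+1}\ge0$ and $K_\infty\le1-F(t)$.

It suffices to prove ii) for $q^M$. By (4), the conditional density of $U:=(X_l-r)_{l\ne j}$ given $X_j=r$ is proportional to a function $\Pi$, independent of $r$, restricted to the cube $B_r:=(-r,1-r)^{M-1}$. With $U_j:=0$, the function $\Pi$ is a product of log-concave functions of the differences $U_l-U_k$.

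Let $r<r'$, $U\in B_r$, and $U'\in B_{r'}$. Then $U\vee U'\in B_r$ and $U\wedge U'\in B_{r'}$. For each pair $k,l$, the differences belonging to $U\vee U'$ and $U\wedge U'$ lie between those belonging to $U$ and $U'$ and have the same sum. Hence $\Pi(U\vee U')\Pi(U\wedge U')\ge\Pi(U)\Pi(U')$, and the Holley–Preston inequality yields ii).

For iii), let $K_n^M\ge0$ be the bracket in (3) for the pair $(X_1,X_{n+1})$ under $q^M$. By (3), (4), and $\sin^2x\le x^2$,

$$\int q^M\ln q^M\le\sum_{k=1}^M\ln\varphi(\theta_k)-\sum_{n=1}^{M-1}(M-n)\iint\frac{K_n^M(t,t')}{(n+t'-t)^2}\,dt\,dt'.$$

By the subadditivity of entropy, the left side is at least $\lfloor M/N\rfloor$ times the corresponding integral for the marginal on $N$ consecutive coordinates. Dividing by $M$ and using Fatou's lemma, we obtain

$$\frac1N\int q\ln q+L\le\frac1\pi\int_0^\pi\ln\frac{\theta}{2\sin(\theta/2)}\,d\theta=\ln\pi-1.$$

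Since $\int q\ln q\ge0$, the bound on $L$ follows. ∎

The next lemma compares arbitrary exponents with equidistant ones. In it and in the subsequent proposition, $\lambda_1<\dots<\lambda_{N+1}$ are real numbers and

$$\ell_j:=\lambda_{j+1}-\lambda_j,\qquad\ell_i^*:=\min_{i\le j\le N}\ell_j,\qquad x_j(t):=\lambda_j+t\ell_j.$$

**Lemma 3.3 (Irregular gaps).** *For $i=1,\dots,N$,*

$$L_i:=\sum_{j=i+1}^N\iint\frac{K_{j-i}(t,t')\,\ell_i\ell_j}{(x_j(t')-x_i(t))^2}\,dt\,dt'\ \le\ L+\ln\frac{\ell_i}{\ell_i^*}.$$

*Proof.* For $\sigma>0$ and $\tau\in\mathbb R$, define

$$G_n(r):=\int_0^1K_n(t,r)e^{-\sigma(1-t)}dt,\qquad A_n(\sigma,\tau):=\frac{\int_0^1G_n(r)e^{-\tau r}dr}{\int_0^1e^{-\tau r}dr}.$$

*Step 1: $A_n(\sigma,-\tau)\ge A_n(\sigma,\tau)$ for $\tau>0$.* It suffices to show $G_n(1-r)\ge G_n(r)$ for $r\le\frac12$. Since $K_\infty(t,1-r)=K_\infty(1-t,r)$, the contribution of $K_\infty$ to $G_n(1-r)-G_n(r)$ is

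$$\int_0^{1/2}\big(K_\infty(t,r)-K_\infty(1-t,r)\big)\big(e^{-\sigma t}-e^{-\sigma(1-t)}\big)dt.$$

This is nonnegative, because $K_\infty(t,r)\ge F(t)F(r)=K_\infty(1-t,r)$ for $t,r\le\frac12$. The remaining contribution is nonnegative because $\gamma_n(r)\ge\gamma_n(1-r)$.

*Step 2: $A_n(\sigma,\tau)\le A_n(\sigma,\sigma)$ for $\tau>\sigma$.* Lemma 3.2 i) gives

$$G_n'(r)=\frac{\rho(r)e^{-\sigma(1-r)}}\sigma\Big(\mathbb E\big[e^{\sigma(X_1-r)}\mid X_{n+1}=r\big]-1\Big).$$

By Lemma 3.2 ii), $G_n$ first increases and then decreases. With $c:=A_n(\sigma,\tau)$, the set $J:=\{G_n\ge c\}$ is thus a nonempty interval.

There are $c_1,c_2\ge0$ such that $e^{-\sigma r}-c_1e^{\tau r}-c_2e^{-\tau r}$ is nonnegative on $J$ and nonpositive elsewhere. Indeed, after the substitution $v=e^{-2\tau r}$, one takes a chord or tangent $c_1+c_2v$ of the concave function $v^{(\sigma+\tau)/(2\tau)}$. Consequently,

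$$\int_0^1(G_n-c)e^{-\sigma r}dr\ge c_1\int_0^1(G_n-c)e^{\tau r}dr+c_2\int_0^1(G_n-c)e^{-\tau r}dr\ge0,$$

where the last inequality uses Step 1.

*Step 3: The case $\ell_i=\ell_i^*$.* By scaling, we may assume $\ell_i=1$. Then $\ell_{i+n}\ge1$ and $a_n:=\lambda_{i+n}-\lambda_{i+1}\ge n-1$. The identity $x^{-2}=\int_0^\infty\sigma e^{-\sigma x}d\sigma$ gives

$$L_i=\int_0^\infty\sum_{n=1}^{N-i}\big(e^{-\sigma a_n}-e^{-\sigma a_{n+1}}\big)A_n(\sigma,\sigma\ell_{i+n})\,d\sigma.$$

By Step 2, the last factor is at most $A_n:=A_n(\sigma,\sigma)$. With $A_0:=0$, the sequence $A_n$ is bounded and nondecreasing by Lemma 3.2 i). Summation by parts yields

$$L_i\le\int_0^\infty\sum_{n=1}^\infty e^{-\sigma(n-1)}(A_n-A_{n-1})\,d\sigma=\int_0^\infty\sum_{n=1}^\infty\big(e^{-\sigma(n-1)}-e^{-\sigma n}\big)A_n\,d\sigma=L.$$

*Step 4: The general case.* Put $\kappa:=\ell_i/\ell_i^*$. Replacing $\ell_i$ by $\ell_i^*$ decreases $x_j(t')-x_i(t)=(1-t)\ell_i+x_j(t')-\lambda_{i+1}$, so Step 3 gives $L_i\le\kappa L$. If $\kappa\le5$, then $(\kappa-1)L\le(\kappa-1)/\kappa\le\ln\kappa$, and the claim follows. If $\kappa>5$, we use instead

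$$L_i\le\int_0^1\frac\pi2(1-t)\,\ell_i\int_{\lambda_{i+1}}^\infty\frac{dx}{(x-x_i(t))^2}\,dt=\frac\pi2<\ln\kappa.\qquad∎$$

**Proposition 3.4 (Determinant inequality).** *Let $\lambda^-:=(\lambda_1,\dots,\lambda_N)$, $\lambda^+:=(\lambda_2,\dots,\lambda_{N+1})$, and $s_1>\dots>s_N>0$. Then*

$$\frac{D(\lambda^-;s)}{D(\lambda^+;s)}\ \ge\ \prod_{k=1}^N\Big(\frac e\pi\,s_k\,\ell_k^*\Big)^2.$$

*Proof.* We suppress $s$ and write $x(t):=(x_1(t_1),\dots,x_N(t_N))$. Lemma 3.1 iv) implies

$$D(\lambda^-)\ge\prod_k(s_k\ell_k)\int_{(0,1)^N}D(x(t))\,dt.$$

With $X$ as in Lemma 3.2, Jensen's inequality gives

$$\ln D(\lambda^-)\ge\sum_k\ln(s_k\ell_k)+\mathbb E\ln D(x(X))-\int q\ln q.\tag{5}$$

We compare $X$ with the diagonal vector $X_1\mathbf 1$, treating the two factors of $D=Q\Delta$ separately.

For $Q$, we use a form of Lorentz's rearrangement inequality [10]. By Lemma 3.1 ii), $\Theta(t):=\ln Q(x(t))$ has nonpositive mixed derivatives. Therefore

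$$\Theta(t)-\Theta(0)=\sum_j\int_0^{t_j}\partial_j\Theta(t\wedge r\mathbf 1)\,dr\ge\sum_j\int_0^{t_j}\partial_j\Theta(r\mathbf 1)\,dr,$$

with equality if all $t_j$ agree. As the $X_j$ have the same law, $\mathbb E\,\Theta(X)\ge\mathbb E\,\Theta(X_1\mathbf 1)$.

For $\Delta$, we apply (3) to $g(t,t')=\ln(x_j(t')-x_i(t))$ and obtain

$$\mathbb E\ln\Delta(x(X))=\mathbb E\ln\Delta(x(X_1\mathbf 1))-\sum_iL_i.$$

Finally, $x(r\mathbf 1)=(1-r)\lambda^-+r\lambda^+$ and $\mathbb EX_1=\frac12$. The concavity in Lemma 3.1 i) now yields

$$\mathbb E\ln D(x(X))\ge\tfrac12\ln D(\lambda^-)+\tfrac12\ln D(\lambda^+)-\sum_iL_i.$$

Inserting this into (5) and applying Lemmas 3.3 and 3.2 iii) proves the claim. ∎

We can now prove our first main result.

**Theorem 3.5 (Bound for the zeros).** *Let $0\le\alpha_1<\alpha_2<\dots$ be integers and put $d_k:=\min_{j\ge k}\delta_j$. Let $P\not\equiv0$ be as in (1), with $\limsup|\beta_m|^{1/m}\le1$.*

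i) *If $P$ vanishes at $0<z_1<\dots<z_N<1$, then*

$$\sum_{l=1}^\infty\frac{|\beta_{N+l}|}{l^2}\ \ge\ |\beta_1|\prod_{k=1}^N\Big(\frac e\pi\,d_k\ln\frac1{z_k}\Big)^2.$$

ii) *If $P$ vanishes on a strictly increasing sequence $\{z_k\}_{k\in\mathbb N}\subset(0,1)$, then* (2) *holds.*

*Proof.* Put $s_k:=-\ln z_k$ and $s:=(s_1,\dots,s_N)$. The function $g(x):=D((\alpha_2,\dots,\alpha_N,x);s)$ is a linear combination of $z_1^x,\dots,z_N^x$. Hence $\sum_m\beta_mg(\alpha_m)=0$. As $g$ vanishes at $\alpha_2,\dots,\alpha_N$, we get

$$|\beta_1|\,D((\alpha_1,\dots,\alpha_N);s)\le\sum_{l=1}^\infty|\beta_{N+l}|\,g(\alpha_{N+l}).$$

Apply Proposition 3.4 to $(\alpha_1,\dots,\alpha_N,\alpha_{N+l})$. For these points, $\ell_k^*\ge d_k$ for $k<N$ and $\ell_N^*\ge l\,d_N$. This proves i).

Suppose that ii) fails. Since $s_k\ge1-z_k$, there is $c>\pi/e$ with $s_k\delta_k\ge c$ for large $k$. As $s_k$ decreases, also $s_kd_k\ge c$ for large $k$. Deleting leading terms with zero coefficients and renumbering does not decrease $d_k$, so we may assume $\beta_1\ne0$.

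Choose $\varepsilon>0$ with $\kappa:=(1-\varepsilon)ce/\pi>1$, and apply i) to $z\mapsto P(e^{-\varepsilon s_N}z)$. We have $s_k-\varepsilon s_N\ge(1-\varepsilon)s_k$ for $k\le N$, and $s_N(\alpha_{N+l}-\alpha_1)\ge cl$ for large $N$. Therefore

$$\kappa^{2N}\le C\sum_{l=1}^\infty|\beta_{N+l}|e^{-\varepsilon cl}\le e^{o(N)},$$

a contradiction. ∎

## 4. Construction of series with prescribed sign changes

Throughout this section, $0<\alpha_1<\alpha_2<\dots$ are integers satisfying (G). An example is

$$\alpha_m=n_m^2,\qquad n_m:=m+\lfloor e^{\sqrt m}\rfloor,\tag{6}$$

for which $\omega_m=\sqrt m-\frac12+o(1)$. For given $m$, we write $r_j:=\ln(\alpha_j/\alpha_m)$.

**Lemma 4.1 (Consequences of (G)).** *As $m\to\infty$, the following holds.*

i) *$\omega_m=o(m)$, $\ln\alpha_m=o(m)$, and $\delta_m$ eventually increases strictly to infinity.*

ii) *For each fixed $C$, we have $\omega_j/\omega_m\to1$ and $r_j-(j-m)/\omega_m\to0$ uniformly for $|j-m|\le C\omega_m$.*

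iii) *If $g$ is piecewise continuous and $|g(r)|\le Ce^{-|r|}$, then $\omega_m^{-1}\sum_jg(r_j)\to\int_{\mathbb R}g$. In particular, $\sum1/\alpha_j<\infty$.*

*Proof.* We have $r_{j+1}-r_j=\ln(1+1/\omega_j)$ and $\delta_{j+1}/\delta_j=(\omega_j+1)/\omega_{j+1}$. With (G), this gives ii) and all of i) except $\delta_m\to\infty$.

Moreover, $|\ln(\omega_{j+1}/\omega_j)|\le\frac12(r_{j+1}-r_j)$ for large $j$. Hence $\omega_j\le C\omega_me^{|r_j|/2}$ for all $j,m$. Taking $m=1$ shows $\delta_j\to\infty$. The same bound shows that $[r,r+1]$ contains at most $C\omega_me^{|r|/2}$ of the points $r_j$. The tails in iii) are thus uniformly small, and on bounded intervals the sums converge as Riemann sums by ii). ∎

The next construction modifies the contour integral for the Müntz–Legendre polynomials; see [1, Section 3.4]. For $a>0$, put

$$W:=-a+\mathrm i\pi,\qquad c(a):=\frac{|W|}e\exp\Big(-\frac a\pi\arg W\Big).$$

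Note that $c(a)\to\pi/e$ as $a\to0$.

**Proposition 4.2 (A nearly extremal series).** *For every $a>0$, there are real numbers $b_m\ne0$ with $|b_m|\le e^{-am+o(m)}$ such that $f(s):=\sum_mb_me^{-\alpha_ms}$ has zeros $\sigma_1>\sigma_2>\dots>0$ with $\liminf\sigma_k\delta_k\ge c(a)$.*

*Proof.* Define

$$H(\zeta):=\prod_{j=1}^\infty\frac{\alpha_j+e^{-a}\zeta}{\alpha_j-\zeta},\qquad b_m:=-\operatorname{Res}_{\alpha_m}H\in\mathbb R\setminus\{0\}.$$

*Step 1: Scaling limit.* In the upper half-plane, define $\log H$ by taking principal logarithms of all numerators and denominators. Then

$$\Phi_m(\xi):=\frac{\log H(\alpha_m\xi)-mW}{\omega_m}=\frac1{\omega_m}\sum_jg_\xi(r_j),$$

where $g_\xi(r):=\log(e^r+e^{-a}\xi)-\log(e^r-\xi)-W1_{\{r\le0\}}$. We have $|g_\xi(r)|\le Ce^{-|r|}$ locally uniformly in $\xi$. For $v\notin(-\infty,0]$,

$$\int_{\mathbb R}\Big[\log(1+ve^{-r})-(\log v-r)1_{\{r\le0\}}\Big]dr=\tfrac12\log^2v+\frac{\pi^2}6,$$

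as one checks at $v=1$ and by differentiation. We use this with $v=e^{-a}\xi$ and $v=-\xi$. Lemma 4.1 iii) and Vitali's theorem give, locally uniformly,

$$\Phi_m(\xi)\to\Phi(\xi):=W\log\xi+\tfrac12|W|^2.$$

Consider the sector $\Sigma:=\{\pi/2\le\arg\zeta\le\arg(-a+2\pi\mathrm i)\}$. For $\zeta\in\Sigma$ with $\alpha_m\le|\zeta|\le\alpha_{m+1}$, the convergence of $\Phi_m'$ shows that

$$\frac{\partial\ln|H|}{\partial\operatorname{Im}\zeta}=-\frac{\omega_m}{|\zeta|}\big(|W|\sin(\arg W-\arg\zeta)+o(1)\big).$$

The sine is bounded below by a positive constant on $\Sigma$. Hence, for large $|\zeta|$,

$$(\operatorname{Im}\zeta)^2|H(\zeta)|\ \text{ decreases upward along vertical lines in }\Sigma.\tag{7}$$

*Step 2: Coefficients.* Put $r_*:=r_{m+1}/2$. On the circle $|\zeta|=\alpha_me^{r_*}$, which separates $\alpha_m$ from $\alpha_{m+1}$,

$$\ln|H(\zeta)|\le-am+\sum_j\Big[\ln\frac{e^{r_j}+e^{r_*-a}}{|e^{r_j}-e^{r_*}|}+a1_{\{r_j\le0\}}\Big].$$

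The bracket is at most $Ce^{-|r_j|}+\max(0,-\ln|r_j-r_*|)$. If $|r_j-r_*|\le1$ and $m$ is large, then $|r_j-r_*|\ge|j-m-\frac12|/(2\omega_m)$. The sum is therefore at most $C\omega_m$, and $|\zeta H(\zeta)|\le e^{-am+o(m)}$ on the circle.

Integration over two consecutive circles gives the bound on $b_m$. Closing a vertical line to the right along these circles, and using (7) for absolute convergence, gives

$$f(s)=\frac1\pi\operatorname{Re}\int_0^\infty H(x+\mathrm iy)e^{-s(x+\mathrm iy)}dy\qquad(x<0,\ s>0).\tag{8}$$

*Step 3: The saddle point.* Write $c:=c(a)$. For small $s>0$, choose a large $m$ with $c/\delta_{m+1}\le s\le c/\delta_m$, and put $h_s(\xi):=\Phi_m(\xi)-s\delta_m\xi$. As $s\to0$, $h_s$ converges locally uniformly to $h(\xi):=\Phi(\xi)-c\xi$. The function $h$ has the critical point $\xi_0:=W/c$, with $\operatorname{Re}h''(\xi_0)=ac^2/|W|^2>0$.

By Hurwitz's theorem, $h_s$ has exactly one critical point $\xi_s$ in a fixed small disc around $\xi_0$, and $\xi_s\to\xi_0$. The point $\zeta_s:=\alpha_m\xi_s$ solves $H'/H=s$. Since $\alpha_{m+1}/\alpha_m\to1$, it does not depend on the choice of $m$ when two choices are possible. Thus

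$$\Psi(s):=\log H(\zeta_s)-s\zeta_s=mW+\omega_mh_s(\xi_s)$$

is continuous for small $s$. With $x_s:=\operatorname{Re}\xi_s$, formula (8) becomes

$$f(s)=\frac{\alpha_m}\pi\operatorname{Re}\big(e^{\Psi(s)}J(s)\big),\qquad J(s):=\int_0^\infty e^{\omega_m(h_s(x_s+\mathrm iy)-h_s(\xi_s))}dy.$$

We claim that $\sqrt{\omega_m}\,J(s)\to J_0:=(2\pi/h''(\xi_0))^{1/2}\ne0$. Since

$$\frac d{dv}\operatorname{Re}h\Big(\frac{-a+\mathrm iv}c\Big)=\frac{a(\pi-v)}{a^2+v^2},$$

$\operatorname{Re}h$ increases strictly up to $\xi_0$ along the vertical half-line and decreases strictly afterwards. For fixed small $\varepsilon>0$, Laplace's method therefore gives the claimed limit for the integral over $[\varepsilon,3\pi/c]$. The integral over $(3\pi/c,\infty)$ is exponentially small in $\omega_m$ by (7).

For the remaining part, let $\xi=x_s+\mathrm iy$ with $0<y\le1$. Then

$$\partial_y\operatorname{Re}g_\xi(r)=y\big(|e^{r+a}+\xi|^{-2}-|e^r-\xi|^{-2}\big)\ge-Cye^{-|r|}.$$

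Indeed, the bracket is $O(e^{-|r|})$ for large $|r|$ and is always at least $-x_s^{-2}$. It follows that $\operatorname{Re}h_s(x_s+\mathrm iy)\le\operatorname{Re}h_s(x_s+\mathrm i\varepsilon)+C\varepsilon^2$ for $y\le\varepsilon$. If $\varepsilon$ is small enough, the integral over $(0,\varepsilon)$ is thus exponentially small too. This proves the claim.

*Step 4: Counting zeros.* The definition of $c$ gives

$$\operatorname{Im}h(\xi_0)=\pi\ln(|W|/c)-a\arg W-\pi=0.$$

Hence $\operatorname{Im}\Psi(c/\delta_m)=\pi m+o(\omega_m)$. By Step 3, $f(s)$ has the sign $(-1)^l$ whenever $s$ is small and $\operatorname{Im}\Psi(s)+\arg J_0=l\pi$ with $l\in\mathbb Z$. By continuity, $f$ has at least $m-o(\omega_m)$ distinct zeros in $(c/\delta_m,\infty)$.

The positive zeros of $f$ are bounded and can accumulate only at zero. We number them decreasingly. Given $\varepsilon>0$, take $m:=k+\lceil\varepsilon\omega_k\rceil$. Then $\sigma_k\ge c/\delta_m$ for large $k$, and $\delta_m/\delta_k\to e^\varepsilon$ by Lemma 4.1 ii). Letting $\varepsilon\to0$ completes the proof. ∎

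It remains to move the zeros, which Lemma 3.1 iii) allows us to do without losing control of the coefficients.

**Theorem 4.3 (Prescribed sign changes).** *Assume* (G). *Let $\{z_k\}_{k\in\mathbb N}\subset(0,1)$ be strictly increasing with*

$$\limsup_{k\to\infty}\,(1-z_k)\,\delta_k<\frac\pi e.$$

*Then there are $\eta>0$ and coefficients with $|\beta_m|\le Ce^{-\eta m}$ such that the points of $(0,1)$ at which $P$ changes sign are exactly the $z_k$. In particular, the constant in* (2) *is optimal for every exponent sequence satisfying* (G).

*Proof.* Put $\bar s_k:=-\ln z_k$. As $\delta_k\to\infty$, we have $\bar s_k/(1-z_k)\to1$. Choose $a>0$ with $c(a)>\limsup\bar s_k\delta_k$, put $\eta:=a/2$, and take $f$ from Proposition 4.2. There is $n\ge1$ with $\sigma_k\ge\bar s_k$ for all $k>n$.

Applying $\prod_{m\le n}(\partial_s+\alpha_m)$ to $f$ and normalizing, we obtain

$$\tilde f(s)=e^{-\alpha_{n+1}s}+\sum_{m>n+1}\tilde b_me^{-\alpha_ms},\qquad B:=\sum_{m>n+1}e^{\eta m}|\tilde b_m|<\infty.$$

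The sum $B$ is finite because $\ln\alpha_m=o(m)$. By $n$ applications of Rolle's theorem, $\tilde f$ has zeros $\tilde s_{n+1}>\tilde s_{n+2}>\dots$ with $\tilde s_k\ge\sigma_k\ge\bar s_k$.

*Step 1: Reduction to finite sums.* Fix $N>n$, and define vectors in $\mathbb R^{N-n}$ by

$$v:=-\big(e^{-\alpha_{n+1}\tilde s_k}\big)_{k=n+1}^N,\qquad v_m:=e^{-\eta m}\big(e^{-\alpha_m\tilde s_k}\big)_{k=n+1}^N\quad(m>n+1).$$

The set $\{0\}\cup\{\pm Bv_m\}$ is compact, and so is its convex hull. This hull therefore contains $v=\sum e^{\eta m}\tilde b_mv_m$. Thus $v$ is a finite combination of the $v_m$ whose coefficients have $\ell^1$-norm at most $B$.

Choose such a combination with the fewest terms. Its vectors are linearly independent, since otherwise a multiple of a linear relation would remove a term without increasing the norm. So it has at most $N-n$ terms, and by Lemma 3.1 i) it cannot have fewer. Let $\lambda_1<\dots<\lambda_{N+1}$ consist of $\alpha_1,\dots,\alpha_{n+1}$ and the $N-n$ selected exponents.

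*Step 2: Moving the zeros.* Let $\lambda^{(j)}$ be $\lambda$ with $\lambda_j$ removed, let $\bar s:=(\bar s_1,\dots,\bar s_N)$, and define

$$c_j(s):=(-1)^{j-n-1}\frac{D(\lambda^{(j)};s)}{D(\lambda^{(n+1)};s)},\qquad f_N(t):=\sum_{j=1}^{N+1}c_j(\bar s)e^{-\lambda_jt}.$$

Then $f_N(t)=(-1)^nD(\lambda;(t,\bar s))/D(\lambda^{(n+1)};\bar s)$. With $\bar s_0:=\infty$, Lemma 3.1 i) gives $f_N(\bar s_k)=0$ for $1\le k\le N$ and

$$(-1)^{n+k}f_N>0\ \text{ on }(\bar s_{k+1},\bar s_k),\qquad0\le k<N.\tag{9}$$

For $j>n+1$, we have $\lambda^{(j)}\le\lambda^{(n+1)}$. Lemma 3.1 iii) therefore yields

$$|c_j(\bar s)|\le|c_j(R_1,\dots,R_n,\tilde s_{n+1},\dots,\tilde s_N)|$$

for all large $R_1>\dots>R_n$. Let $R_1,\dots,R_n$ tend to infinity in this order. Each limit deletes the first row and column of both determinants in $c_j$. By Cramer's rule, the final quotients are the coefficients of the finite exponential sum determined in Step 1.

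Hence the coefficient of $e^{-\alpha_mt}$ in $f_N$ has modulus at most $Be^{-\eta m}$ for $m>n+1$. For $m=n+1$ it equals one. The first $n$ coefficients are bounded independently of $N$, because they solve the equations $f_N(\bar s_k)=0$, $k\le n$, whose matrix is fixed and invertible.

*Step 3: Passage to the limit.* Along a subsequence, the coefficients converge to numbers $\beta_m$ with $|\beta_m|\le Ce^{-\eta m}$ and $\beta_{n+1}=1$. Along this subsequence, $f_N(t)\to P(e^{-t})$ uniformly on $[0,\infty)$. The limit satisfies (9) for all $k$ with weak inequalities. It is analytic for $t>0$ and not identically zero, so it changes sign exactly at the points $\bar s_k$.

For the last assertion, take any $c\in(0,\pi/e)$ and $z_k=1-c/\delta_k$ for large $k$. ∎

**Remark 4.4.** The two halves of the argument also agree on the effect of coefficient decay. If $|\beta_m|\le e^{-am+o(m)}$ with $a>0$, then Theorem 3.5 i) improves the constant in (2) to $(\pi/e)e^{-a/2}$. Under (G), Proposition 4.2 achieves $c(a)=(\pi/e)e^{-a/2+O(a^2)}$ as $a\to0$.

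## 5. Switching points of chattering controls

We recall the following facts from [4, Section 4]. Let $\bar u$ be an admissible control with state $\bar y$, and write its residual as

$$w:=\bar y(T,\cdot)-y_d=\sum_{n\ge0}w_n\cos(n\pi x).$$

The trace of the adjoint state at $x=1$ is

$$\psi(t)=\sum_{n\ge0}(-1)^nw_ne^{-n^2\pi^2(T-t)}.\tag{10}$$

If $w\ne0$, then $\bar u$ is optimal if and only if $\bar u=-\operatorname{sgn}\psi$ almost everywhere. In this case $\bar u$ is the only optimal control. Its switching points are the sign changes of $\psi$ in $(0,T)$, and they can accumulate only at $T$.

**Theorem 5.1 (Switching points and the spectrum of the residual).** *Let $T>0$, let $0\le n_1<n_2<\dots$ be integers, and let $\mathcal V$ be the closed span of the functions $\cos(n_m\pi x)$ in $L^2(0,1)$.*

i) *If* (P) *has a chattering optimal control with switching points $t_1<t_2<\dots$ and residual in $\mathcal V$, then*

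$$\liminf_{k\to\infty}\,(T-t_k)(n_{k+1}^2-n_k^2)\le\frac1{\pi e}.$$

ii) *Suppose that $n_1\ge1$ and that $\alpha_m=n_m^2$ satisfies* (G), *as in* (6). *Let $\{t_k\}_{k\in\mathbb N}\subset(0,T)$ be strictly increasing with*

$$\limsup_{k\to\infty}\,(T-t_k)(n_{k+1}^2-n_k^2)<\frac1{\pi e}.$$

*Then there is $y_d\in L^2(0,1)$ for which* (P) *has a positive optimal value, the residual lies in $\mathcal V\cap C^\infty([0,1])$, and the switching points of the optimal control are exactly the $t_k$.*

*Proof.* Put $\alpha_m:=n_m^2$ and $z_k:=e^{-\pi^2(T-t_k)}$. In both parts $t_k\to T$, so $(1-z_k)/(T-t_k)\to\pi^2$.

In i), formula (10) gives $\psi(t)=P(e^{-\pi^2(T-t)})$ with bounded coefficients $\beta_m=(-1)^{n_m}w_{n_m}$, not all zero. The claim follows from Theorem 3.5 ii).

For ii), take $\beta_m$ from Theorem 4.3 and put

$$w(x):=\sum_m(-1)^{n_m}\beta_m\cos(n_m\pi x).$$

This function is nonzero. It is smooth because $\beta_m$ decays exponentially and $\ln n_m=o(m)$. We close the optimality system as in [13, 4]: define $\psi$ by (10), let $\bar y$ be the state of $\bar u:=-\operatorname{sgn}\psi$, and set $y_d:=\bar y(T,\cdot)-w$. Then $\bar u$ has residual $w$ and is the unique optimal control. By Theorem 4.3, it switches exactly at the points $t_k$. ∎
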